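# Generate-and-Test for Epistemic Logic Programs: A Non-Uniform Gap Theorem for Classes Closed under Disjoint Union

Claude

*Autonomous unpublished manuscript*

## Abstract

Generate-and-test solvers for epistemic logic programs enumerate the candidate worldviews of a generator program and test each of them. This paper studies how many false candidates can be avoided by an arbitrary generator that is computed in polynomial time with polynomial advice. We prove an unconditional gap theorem for every class of ground programs closed under disjoint union. Either some generator has no false candidate on consistent programs and at most one on inconsistent programs, or, for every $\varepsilon>0$, every generator has more than $2^{n^{1-\varepsilon}}$ false candidates on infinitely many programs, where $n$ is the program size. On the same classes, a generator that keeps at least one worldview and has $O(2^{n^{1-\varepsilon}})$ false candidates yields a non-uniform solver that performs $O(n\log n)$ tests. We also show that, unless the polynomial hierarchy collapses, every generator keeps almost all of the $2^t$ guesses on some stratified programs that splitting solves with $t$ solver calls.

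## Introduction

Epistemic logic programs (ELPs) add to Answer Set Programming (ASP) an operator $\mathbf K$ with which a rule can inspect all stable models at once (Gelfond 1994). For instance, rule

$$\mathit{cleared}\leftarrow \mathbf K\,\neg\mathit{faulty}$$

clears a device when no stable model of an incomplete database makes it faulty. The solutions of an ELP are sets of stable models, called *worldviews*. Their existence is a $\Sigma_3^P$-complete problem (Truszczyński 2011), whereas an ASP solver decides a $\Sigma_2^P$-complete one (Eiter and Gottlob 1995).

Translational solvers bridge this difference by moving to a more expressive language (Bichler, Morak, and Woltran 2020; Faber and Morak 2023). Generate-and-test solvers let one ASP program propose candidates and another one check them (Son et al. 2017; Cabalar et al. 2020). Their cost depends on the number of *false candidates*, those that fail the check.

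Fandinno and Lillo (2025) gave a general definition of a generator program. They also designed a generator that propagates epistemic consequences. It has linear overhead, and on one family of programs it reduces the number of candidates exponentially. This raises the question of how far better generators can go. One might expect a hierarchy in which stronger propagation brings a class of programs from $2^n$ false candidates down to $2^{\sqrt n}$, then to $n^{10}$, then to $n$, with some classes stopping at each level.

We show that no class closed under disjoint union stops at any of these intermediate levels, provided that generators may use polynomial time and polynomial advice. For every such class and every $\varepsilon>0$, and without complexity assumptions, we prove that:

- (i) $O(2^{n^{1-\varepsilon}})$ false candidates can be reduced to none on consistent programs and to at most one on inconsistent programs;
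- (ii) $O(2^{n^{1-\varepsilon}})$ candidates per worldview can be reduced to $1+o(1)$ per worldview;
- (iii) even if the generator may discard all worldviews but one, as symmetry breaking may do, $O(2^{n^{1-\varepsilon}})$ false candidates imply that $O(n\log n)$ tests suffice to find a worldview or to show that there is none.

We then show that the exponential side of the gap contains very simple programs, unless the polynomial hierarchy collapses. They consist of a disjunctive database and $t$ queries like the one above. Epistemic splitting (Cabalar, Fandinno, and Fariñas del Cerro 2021) solves them with $t$ solver calls, but every generator keeps a $1-o(1)$ fraction of the $2^t$ guesses on infinitely many of them.

The closest results that we know come from complexity theory. Amir, Beigel, and Gasarch (2003) studied polynomial-time algorithms that exclude one vector of answers for polynomially many instances of a language. Such an algorithm puts the language in $\mathrm{NP/poly}\cap\mathrm{coNP/poly}$ (see also Beigi, Etesami, and Gohari 2014). Drucker (2013) proved direct product theorems by nondeterministic reductions. He deduced that polynomial-time SAT solvers cannot always succeed with probability $2^{-n^{1-\varepsilon}}$ unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Direct product theorems for lists of answers are also known in query complexity (Ben-David and Blais 2025).

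The reductions of Amir et al. and of Drucker add a quantifier to the given algorithm. Recognizing a candidate is already a $\Sigma_2^P$ problem, so applying them to a generator leads to the third level of the hierarchy, where ELPs already lie. Our constructions add no quantifier, and their output is again an ASP program.

## Background

We assume familiarity with stable models (Gelfond and Lifschitz 1991). A *program* is a finite set of ground rules

$$a_1\vee\dots\vee a_p\leftarrow L_1,\dots,L_q .$$

Each $a_i$ is an atom. Each $L_j$ is an atom, a truth constant or a *subjective atom* $\mathbf Ka$, preceded by at most two negations. Negation inside $\mathbf K$ can be removed with auxiliary atoms (Fandinno and Lillo 2025, Theorem 1). The choice rule $\{a\}$ abbreviates $a\leftarrow\neg\neg a$. A program $P$ is *objective* if $\mathbf K$ does not occur in it, and then $\mathrm{SM}[P]$ denotes the set of its stable models.

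Let $K(\Pi)$ contain a fresh atom $ka$ for each $\mathbf Ka$ in $\Pi$. A *guess* is a set $X\subseteq K(\Pi)$. The objective program $\Pi^X$ results from replacing $\mathbf Ka$ by $\top$ if $ka\in X$, and by $\bot$ otherwise.

**Definition 1.** A guess $X$ is *valid* if $\mathrm{SM}[\Pi^X]\neq\emptyset$ and

$$X=\{ka\in K(\Pi)\mid a\in M\text{ for all }M\in \mathrm{SM}[\Pi^X]\}.$$

The map $X\mapsto\mathrm{SM}[\Pi^X]$ is a bijection between the valid guesses and the worldviews in the sense of Gelfond (1994). A program is *consistent* if it has a worldview. By $w(\Pi)$ we denote the number of worldviews if $\Pi$ is consistent, and $1$ otherwise.

The *candidates* of an objective program $P$ for $\Pi$ are the guesses $k(M)=M\cap K(\Pi)$ with $M\in\mathrm{SM}[P]$. A candidate is *false* if it is not valid. The following is Definition 3 of Fandinno and Lillo (2025), stated in terms of guesses.

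**Definition 2 (Generator Program).** An objective program $P$ is a *generator program* for $\Pi$ if

- (G1) every valid guess is a candidate of $P$, and
- (G2) $M\cap\mathit{At}(\Pi)\in\mathrm{SM}[\Pi^{k(M)}]$ for all $M\in\mathrm{SM}[P]$, where $\mathit{At}(\Pi)$ is the set of atoms of $\Pi$.

The simplest example is their program $T_0(\Pi)$. It replaces each $\mathbf Ka$ by $ka$ and adds the choice rules $\{ka\}$. Its stable models are the sets $M\cup X$ with $X$ a guess and $M\in\mathrm{SM}[\Pi^X]$.

A *test* decides whether a candidate is valid. Its outcome depends only on $k(M)$, so we count each candidate once. Our lower bounds therefore also apply to the number of stable models of a generator program.

Logarithms are binary. We use the theorem of Yap (1983) that $\mathrm{co}\Sigma_i^P\subseteq\Sigma_i^P/\mathrm{poly}$, for any $i\ge1$, collapses the polynomial hierarchy.

## Generators for a Class of Programs

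The *size* $s(\Pi)$ is the number of symbol occurrences in $\Pi$. We number the atoms of each input program consecutively from $1$. Hence there are $2^{O(n\log n)}$ programs of size at most $n$.

**Definition 3 (Polynomial Generator).** A map on programs is *polynomial* if it is computable in polynomial time with an advice string of polynomial length that depends only on $s(\Pi)$. A *polynomial generator* for a class $\mathcal C$ is a polynomial map $G$ such that $G(\Pi)$ is a generator program for every $\Pi\in\mathcal C$.

The generators $T_0$, $G_0$ and $G_1$ of Fandinno and Lillo are polynomial and use no advice. The definition also allows any other sound propagation scheme with polynomial overhead, including schemes that use disjunction and auxiliary choices.

When only one worldview is requested, condition (G1) is stronger than necessary.

**Definition 4 (Lossy Generator and Portfolio).** A *polynomial lossy generator* is defined as above, with (G1) replaced by the requirement that some candidate is valid whenever $\Pi$ is consistent.

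A *portfolio* for $\mathcal C$ is a polynomial map from $\Pi$ to a list of objective programs satisfying (G2). For every consistent $\Pi\in\mathcal C$, some program in the list must have at least one candidate and no false candidate.

To use a portfolio, compute one arbitrary stable model of each program in the list that has one, and test its candidate. This finds a worldview if there is one, and proves inconsistency otherwise.

The *disjoint union* $\Pi_1\oplus\dots\oplus\Pi_t$ is the union of the programs after their atom numbers have been shifted apart. Its size is at most the sum of their sizes. We write its guesses as tuples $(X_1,\dots,X_t)$. Classes defined by the shape of their rules, by stratification or by a treewidth bound are closed under disjoint union. We do not require a class to be decidable.

**Lemma 1.** *A guess $(X_1,\dots,X_t)$ is valid for $\Pi_1\oplus\dots\oplus\Pi_t$ if and only if each $X_i$ is valid for $\Pi_i$.*

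The saturation technique of Eiter and Gottlob (1995) lets us describe generators by predicates.

**Proposition 1.**

1. *If $G$ is a polynomial map to objective programs, then "$X$ is a candidate of $G(\Pi)$" is a $\Sigma_2^P/\mathrm{poly}$ predicate.*
2. *For every $\Sigma_2^P/\mathrm{poly}$ predicate $R$ there is a polynomial map $G_R$ such that $G_R(\Pi)$ satisfies (G2), and its candidates are the guesses $X$ with $R(\Pi,X)$ and $\mathrm{SM}[\Pi^X]\neq\emptyset$.*

In the *non-disjunctive setting*, both the input programs and the generated programs have at most one atom in each head. There, Proposition 1 holds with NP in place of $\Sigma_2^P$.

## Boosting a Generator

If a generator treats the components of a disjoint union separately, then their candidates multiply and a gap is easy to see. A general generator need not do so. It could, for instance, accept every tuple of $t$ guesses with fewer than $\sqrt t$ invalid entries. Placing an unknown guess among valid ones would then tell us nothing.

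We therefore place it among a mixture of valid and invalid guesses, chosen so that one more invalid entry makes a difference. Given a function $A:U^t\to\{0,1\}$, a *probe* is a function $U\to\{0,1\}$ obtained by fixing all arguments of $A$ but one.

**Lemma 2.** *Let $U$ be finite and non-empty, let $V\subseteq U$, let $\mathcal B$ be a family of non-empty subsets of $U$, and let $0<\delta\le1$. Suppose that $A:U^t\to\{0,1\}$ equals $1$*

- *on all of $V^t$, and*
- *on at most a fraction $1-\delta$ of $B_1\times\dots\times B_t$, for all $B_1,\dots,B_t\in\mathcal B$.*

*Then there are a list of $\lceil 8t^2\delta^{-2}\ln(4|U|)\rceil$ probes and an integer $\theta$ such that the set*

$$V^*=\{u\in U\mid \text{at least $\theta$ probes in the list equal $1$ on $u$}\}$$

*satisfies $V\subseteq V^*$ and $B\not\subseteq V^*$ for all $B\in\mathcal B$.*

The proof combines a hybrid argument (Goldwasser and Micali 1984) with sparse minimax strategies (Lipton and Young 1994). Drucker (2012) uses such strategies as advice in a similar way. What matters here is that membership in $V^*$ depends only positively on $A$.

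Probes do not suffice for a lossy generator. When one component changes, the generator may discard the worldviews that it previously kept for all the others. We handle this by fixing guesses at only a few positions. At each remaining position, the new generator chooses between two programs. In the next lemma, the bit $b_i$ records that choice and $x_i$ records the guess.

**Lemma 3.** *Let $n,L\ge1$, $m=\lceil800L\rceil$ and $t\ge801mn$. Let $F\subseteq E$ be sets of sequences of length $t$ with entries $(b_i,x_i)\in\{0,1\}\times\{0,1\}^n$. Suppose that $F$ has exactly one sequence for each bit vector $b\in\{0,1\}^t$, and that $|E|\le2^{t+L}$.*

*Choose, uniformly and independently, $u\in F$, $r\in\{0,\dots,m-1\}$ and a permutation $\pi$ of the positions. Put $T=\{\pi(1),\dots,\pi(r)\}$ and $j=\pi(r+1)$. Let $E'$ consist of the members of $E$ that agree with $u$ on $T$, and let $E'_\beta$ consist of the members of $E'$ whose $j$-th bit is $\beta$. Call a sequence* clean *if its $j$-th entry is the $j$-th entry of some member of $F$. With probability at least $1/2$, both of the following hold:*

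- *at most $|E'|/20$ members of $E'$ are not clean;*
- *each of $E'_0$ and $E'_1$ has at least $2|E'|/5$ clean members.*

Conditioning on a few positions is familiar from parallel repetition (Raz 1998). The second item rests on the fact that a short string says little about most input bits, as in Drucker (2012) and Dell (2014).

**Main Theorem.** *Let $\mathcal C$ be closed under disjoint union, let $0<\varepsilon<1$, and let $n$ stand for the size of $\Pi\in\mathcal C$.*

1. *If $\mathcal C$ has a polynomial generator with $O(2^{n^{1-\varepsilon}})$ false candidates, then it has a polynomial generator with no false candidate on consistent programs and at most one on inconsistent programs.*
2. *If $\mathcal C$ has a polynomial generator with $O(2^{n^{1-\varepsilon}})\cdot w(\Pi)$ candidates, then, for every constant $c>0$, it has a polynomial generator with at most $(1+n^{-c})\,w(\Pi)$ candidates.*
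3. *If $\mathcal C$ has a polynomial lossy generator with $O(2^{n^{1-\varepsilon}})$ false candidates on consistent programs, then it has a portfolio of $O(n\log n)$ programs.*

*The same holds in the non-disjunctive setting.*

*Proof.* Let $G$ be the given generator. Fix $n\ge1$. We construct the advice for programs of size $n$ from the behavior of $G$ on unions of $t$ programs of $\mathcal C$ of size at most $n$. Put

$$L=(tn)^{1-\varepsilon}+d$$

for a sufficiently large constant $d\ge1$. In part 1, $G$ has at most $2^L-1$ false candidates on each such union. In part 3, this holds for each consistent union. In part 2, $G$ has at most $2^Lw(\Pi)$ candidates on each such union $\Pi$.

For any polynomially bounded $p(n)\ge1$, we can ensure $t\ge p(n)L$ with $t$ polynomially bounded in $n$. It suffices to take $t=\lceil((d+1)\,n\,p(n))^{1/\varepsilon}\rceil$.

For parts 1 and 2, let $U$ be the set of pairs $(\Pi,X)$ such that $\Pi\in\mathcal C$, $s(\Pi)\le n$ and $X$ is a guess of $\Pi$. We may assume that $U\ne\emptyset$. Let $V$ consist of the pairs in which $X$ is valid. Define

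$$A\big((\Pi_1,X_1),\dots,(\Pi_t,X_t)\big)=1$$

if and only if $(X_1,\dots,X_t)$ is a candidate of $G(\Pi_1\oplus\dots\oplus\Pi_t)$. By Lemma 1 and (G1), $A$ equals $1$ on $V^t$.

Suppose that Lemma 2 applies to a family $\mathcal B$ with $\delta=1/2$. Since $\log|U|=O(n\log n)$, the probes and $\theta$ form an advice string of polynomial length. Membership in $V^*$ is a $\Sigma_2^P/\mathrm{poly}$ predicate $R$: choose $\theta$ probes from the list and verify each by Proposition 1. Since $V\subseteq V^*$, the map $G_R$ is a polynomial generator for $\mathcal C$. Every candidate $X$ of $G_R(\Pi)$ satisfies $(\Pi,X)\in V^*$. It remains to choose $\mathcal B$.

*Part 1.* Take $t\ge2L$. Let $\mathcal B$ consist of the sets $\{(\Pi,X),(\Pi,X')\}\subseteq U$ such that $X\neq X'$ and the two guesses are not both valid.

A product of $t$ such sets represents $2^t$ guesses of one union. By Lemma 1, at most one of them is valid. Hence at most $2^L\le2^{t-1}$ of them are candidates, and Lemma 2 applies.

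No member of $\mathcal B$ is contained in $V^*$. So, if $G_R(\Pi)$ has a false candidate, then it has no other candidate. By (G1), $\Pi$ is then inconsistent.

*Part 2.* Put $\eta=n^{-c}$ and take $t\ge2L/\eta$. Let $\mathcal B$ consist of the sets $\{\Pi\}\times S\subseteq U$ with $|S|>(1+\eta)w(\Pi)$.

By Lemma 1, $w(\Pi_1\oplus\dots\oplus\Pi_t)\le\prod_iw(\Pi_i)$. Also, $1+\eta\ge2^\eta$ because $0\le\eta\le1$. So the fraction of candidates in a product of $t$ members of $\mathcal B$ is at most

$$2^L(1+\eta)^{-t}\le2^{L-\eta t}\le 1/2 .$$

Lemma 2 applies, and $G_R(\Pi)$ has at most $(1+\eta)w(\Pi)$ candidates.

*Part 3.* Take $t\ge801^2nL$, which meets the requirement of Lemma 3. Let $D$ be the set of consistent programs in $\mathcal C$ of size at most $n$. We write the guesses of programs of size at most $n$ as $n$-bit strings, padded with zeros. For each tuple in $D^t$, the union is consistent by Lemma 1. Fix one valid candidate of $G$ on this union and call it *designated*.

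A *seed* $\alpha$ consists of

- a position $j$, and programs $\Gamma_{i,0},\Gamma_{i,1}\in D$ for each $i\ne j$;
- a set $T$ of positions other than $j$, and a pair $u_i\in\{0,1\}\times\{0,1\}^n$ for each $i\in T$;
- an affine map $\chi$ over $\mathrm{GF}(2)$ from $t-1+tn$ bits to at most $t+L+1$ bits.

A *witness* for $\Pi$ under $\alpha$ consists of bits $b'=(b'_i)_{i\ne j}$ and guesses $X_1,\dots,X_t$ such that

- (W1) $(X_1,\dots,X_t)$ is a candidate of $G$ on the union that has $\Pi$ at position $j$ and $\Gamma_{i,b'_i}$ at each position $i\neq j$;
- (W2) $(b'_i,X_i)=u_i$ for all $i\in T$;
- (W3) $\chi(b',X_1,\dots,X_t)=0$.

Let $R_\alpha(\Pi,X)$ state that some witness has $X_j=X$. With $\alpha$ as part of the advice, this is a $\Sigma_2^P/\mathrm{poly}$ predicate. We say that $\alpha$ *serves* $\Pi$ if $R_\alpha(\Pi,X)$ holds for some $X$, and holds only for valid $X$.

We claim that, for every non-empty $D'\subseteq D$, some seed serves at least $1/16$ of $D'$. Applying the claim repeatedly to the programs not yet served gives $O(\log|D|+1)=O(n\log n)$ seeds that together serve $D$. The programs $G_{R_\alpha}(\Pi)$ for these seeds form the required portfolio.

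To prove the claim, draw $2t$ programs $\Gamma_{i,\beta}$ uniformly and independently from $D'$. For $b\in\{0,1\}^t$, write $\Gamma[b]=\Gamma_{1,b_1}\oplus\dots\oplus\Gamma_{t,b_t}$. Let $F$ contain, for each $b$, the sequence $((b_i,X_i))_{i\le t}$ given by the designated candidate of $\Gamma[b]$. Let $E$ contain these sequences and those given by the false candidates of $G(\Gamma[b])$, for all $b$. Then $|E|\le2^{t+L}$.

Draw $u$, $T$ and $j$ as in Lemma 3. We draw $u$ by choosing its bit vector $b$ uniformly and independently of the programs. Put $a=|E'_{b_j}|\ge1$ and $\kappa=\lceil\log a\rceil$. Let $\chi$ be a uniformly random affine map to $\kappa$ bits. These choices define a seed $\alpha$. We examine it on the program

$$\Pi=\Gamma_{j,1-b_j}.$$

Given $b$, $T$ and $j$, neither $u$ nor $a$ depends on the entry $\Gamma_{j,1-b_j}$. Both are determined by unions that have $\Gamma_{j,b_j}$ at position $j$. Hence $\Pi$ is uniform in $D'$ and independent of $\alpha$. By averaging, it suffices to show that $\alpha$ serves $\Pi$ with probability at least $1/16$.

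With probability at least $1/2$, the conclusion of Lemma 3 holds. In that case $2|E'|/5\le a\le3|E'|/5$. So $E'_{1-b_j}$ has at least $2a/3$ clean members and at most $a/8$ other members.

Now consider the tuples that satisfy (W1) and (W2) for $\Pi$. After inserting the bit $1-b_j$ at position $j$, they are the members of $E'_{1-b_j}$, together with tuples that come from valid candidates that are not designated. By Lemma 1, $X_j$ is valid for $\Pi$ in every tuple of the second kind. The same lemma shows that $X_j$ is valid for $\Pi$ in every clean member of $E'_{1-b_j}$. Thus $\alpha$ serves $\Pi$ if some clean member of $E'_{1-b_j}$ satisfies (W3) and no unclean member does.

We finish by hashing, as in Valiant and Vazirani (1986). The members of $E'_{1-b_j}$ satisfy (W3) pairwise independently, each with probability $2^{-\kappa}$, and $a\le2^\kappa<2a$. Let $N$ count the clean members that satisfy it. Then $\lambda=\mathbb E[N]\ge1/3$, and

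$$\Pr[N>0]\ \ge\ \frac{\mathbb E[N]^2}{\mathbb E[N^2]}\ \ge\ \frac{\lambda}{1+\lambda}\ \ge\ \frac14 .$$

The probability that some unclean member satisfies (W3) is at most $1/8$. Overall, $\alpha$ serves $\Pi$ with probability at least $\frac12(\frac14-\frac18)=\frac1{16}$. This proves the claim.

In all three parts, the new predicate is built from candidacy for $G$ by existential quantification, polynomially long conjunctions and polynomial-time checks. These operations also preserve NP/poly, which gives the non-disjunctive case. ∎

Part 1 is the dichotomy stated in the abstract, because finitely many exceptional programs are absorbed by the $O$-notation.

In parts 1 and 2, the new generator runs $G$ on polynomially many explicitly known programs and then processes the outputs in polynomial time. These two parts therefore remain true when both generators may be computed with a fixed oracle. This covers any polynomial-time preprocessing that calls an ASP solver.

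A generator without false candidates is a translation of the worldviews into ground ASP, and it needs no tester. The Main Theorem thus relates the two kinds of solver from the introduction.

**Corollary 1.** *Let $\mathcal C$ be closed under disjoint union. Suppose that all its programs are consistent, or that one of them has at least two worldviews. The following are equivalent:*

1. *for some $\varepsilon>0$, $\mathcal C$ has a polynomial generator with $O(2^{n^{1-\varepsilon}})$ false candidates;*
2. *$\mathcal C$ has a polynomial generator without false candidates;*
3. *validity of guesses agrees on $\mathcal C$ with a $\Sigma_2^P/\mathrm{poly}$ predicate.*

**Corollary 2.** *Let $\mathcal C$ be closed under disjoint union, and let worldview existence be $\Sigma_3^P$-hard on $\mathcal C$. Unless the polynomial hierarchy collapses, none of the three hypotheses of the Main Theorem holds for $\mathcal C$, for any $\varepsilon$.*

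## Limits of Epistemic Propagation

Corollary 2 concerns classes that are hard for any method based on an ASP solver. We now show that generators also fail on programs that are easy for such a solver.

**Example 1.** Let $\Phi=\exists Y\forall Z\,\psi$, with $\psi$ in disjunctive normal form. For a term $C$ of $\psi$, let $\hat C$ result from replacing each literal $\neg v$ by a fresh atom $\bar v$. The *query program* $Q(\Phi)$ consists of the negation-free database

$$
\begin{aligned}
&y\vee\bar y &&\text{for } y\in Y,\\
&z\vee\bar z,\qquad z\leftarrow f,\qquad \bar z\leftarrow f&&\text{for } z\in Z,\\
&f\leftarrow\hat C&&\text{for each term $C$ of }\psi,
\end{aligned}
$$

and the rules $g\leftarrow\neg f$ and $h\leftarrow\mathbf Kg$. The last two rules express the query $h\leftarrow\mathbf K\neg f$.

The database always has a stable model. It has one containing $f$ if and only if $\Phi$ is true (Eiter and Gottlob 1995). Hence $Q(\Phi)$ has exactly one valid guess, which is $\emptyset$ if $\Phi$ is true and $\{kg\}$ otherwise.

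In the non-disjunctive setting we take $\Phi=\exists Y\psi$, with $\psi$ in conjunctive normal form. Then $Q(\Phi)$ has a choice rule for each $y\in Y$, one rule per clause that derives $g$ when the clause is violated, and the rule $h\leftarrow\mathbf Kg$. Its valid guess is determined by $\Phi$ in the same way.

A union of $t$ query programs is epistemically stratified. One solver call per query computes its worldview. The same calls decide the program obtained by adding the constraint

$$\bot\leftarrow\neg\mathbf Kg_1,\dots,\neg\mathbf Kg_t, \tag{1}$$

where $g_i$ is the copy of $g$ in the $i$-th component.

**Theorem 1.** *Assume $\mathrm{co}\Sigma_2^P\not\subseteq\Sigma_2^P/\mathrm{poly}$. Let $G$ be a polynomial generator, possibly lossy, for the unions of query programs with and without constraint (1). Let $c>0$ and $0<\varepsilon<1$. Then $G$ has more than*

$$(1-n^{-c})\,2^t$$

*false candidates on infinitely many programs with $t\ge n^{1-\varepsilon}$, where $n$ is the size and $t$ is the number of subjective atoms. This holds for each of the following kinds of program:*

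1. *unions of $t$ query programs;*
2. *inconsistent programs consisting of such a union and constraint (1).*

*The same holds in the non-disjunctive setting, assuming $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$.*

No generator has more than $2^t$ candidates. So, in the worst case, propagation saves only a vanishing fraction of the tests made with $T_0$. On programs of the second kind all candidates are false. The algorithm of Fandinno and Lillo must then test all of them, whatever heuristic orders them. Their generator $G_1$ introduces no disjunction, so the non-disjunctive statement covers it and every polynomial strengthening by further non-disjunctive rules.

The assumption of Theorem 1 is necessary. Validity is the conjunction of a $\Sigma_2^P$ and a $\mathrm{co}\Sigma_2^P$ condition. If the assumption fails, Proposition 1 gives a polynomial generator without false candidates for all programs.

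Query programs also show that the restrictions in the gap theorem are needed.

**Proposition 2.** *If $\mathrm{co}\Sigma_2^P\not\subseteq\Sigma_2^P/\mathrm{poly}$, then part 1 of the Main Theorem becomes false after any one of the following changes:*

1. *dropping closure under disjoint union;*
2. *requiring no false candidate on inconsistent programs;*
3. *replacing $2^{n^{1-\varepsilon}}$ by $2^{n/\log n}$.*

*If some unary language lies in $\mathrm{co}\Sigma_2^P\setminus\Sigma_2^P$, then part 1 also becomes false when advice is forbidden in both its hypothesis and its conclusion.*

The last statement contrasts with lower bounds for deterministic instance compression, from which advice was recently removed (Fomin and Golovach 2026).

## Conclusions

On classes closed under disjoint union, polynomial generators with advice have only two behaviors. Either at most one false candidate is needed, or nearly exponentially many are unavoidable. If only one worldview must be kept, a bound of $O(2^{n^{1-\varepsilon}})$ false candidates still yields a portfolio with $O(n\log n)$ tests. Unless the polynomial hierarchy collapses, stratified programs lie on the exponential side. On these programs, splitting provides a saving that no polynomial generator can match.

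The boosted generators are existence results. They need advice, and the degree of their size bound depends on $\varepsilon$. Theorem 1 concerns a generator that is built without solver calls and stays fixed during enumeration. It does not apply to solvers that decompose the program or learn from failed tests, and so it gives a formal reason to develop such solvers. We leave open whether parts 2 and 3 of the Main Theorem have a common generalization to lossy generators in which a $2^{-n^{1-\varepsilon}}$ fraction of the candidates is valid.

## Proof of Results

*Proof of Lemma 1.* The programs $\Pi_i^{X_i}$ have disjoint sets of atoms. So the stable models of their union are the unions of one stable model of each. There is such a model exactly when every $\Pi_i^{X_i}$ has one. In that case, an atom of $\Pi_i$ belongs to all stable models of the union exactly when it belongs to all stable models of $\Pi_i^{X_i}$. The result follows from Definition 1. ∎

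*Proof of Proposition 1.* For the first statement, compute $G(\Pi)$, choose an interpretation $M$ with $k(M)=X$, and check that $M$ is stable. This check is in coNP. For non-disjunctive programs it takes polynomial time.

For the second statement, apply the standard reduction to quantified Boolean formulas (Wrathall 1976), leaving the bits of $X$ as free variables. From $\Pi$ and the advice we obtain, in polynomial time, a formula $\psi$ in disjunctive normal form over $K(\Pi)\cup Y\cup Z$. Here $Y$ and $Z$ are fresh, and $R(\Pi,X)$ holds exactly when $\exists Y\forall Z\,\psi$ holds under $X$. Let $G_R(\Pi)$ extend $T_0(\Pi)$ with

- $\{y\}$ for each $y\in Y$;
- $z\vee\bar z$, $\ z\leftarrow f$ and $\bar z\leftarrow f$ for each $z\in Z$;
- $f\leftarrow C'$ for each term $C$ of $\psi$, where $C'$ replaces $\neg z$ by $\bar z$ for $z\in Z$;
- $\bot\leftarrow\neg f$.

The atoms $f$ and $\bar z$ are fresh. By the Splitting Theorem (Lifschitz and Turner 1994), a stable model consists of a stable model of $T_0(\Pi)$, a choice for $Y$, and a stable model of the remaining rules simplified by these two. This gives (G2).

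After simplification, the remaining rules other than the constraint are negation-free. Their only model containing $f$ is the set of all their atoms. This model is minimal exactly when no model omits $f$, that is, when no assignment to $Z$ falsifies $\psi$. Hence the candidates are as stated.

In the non-disjunctive setting, $R(\Pi,X)$ is expressed by $\exists Y\psi$ with $\psi$ in conjunctive normal form. We add to $T_0(\Pi)$ the choice rules for $Y$ and one constraint per clause. ∎

*Proof of Lemma 2.* Put $\gamma=\delta/t$ and $m=\lceil8\gamma^{-2}\ln(4|U|)\rceil$. If $V$ is empty, take any probes and $\theta=m+1$. If $\mathcal B$ is empty, take $\theta=0$. Assume now that neither is empty.

Consider the finite zero-sum game in which the first player chooses a probe $\tau$ and the second chooses $(v,B)\in V\times\mathcal B$. The first player receives

$$\tau(v)-\frac1{|B|}\sum_{u\in B}\tau(u).$$

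Fix a mixed strategy of the second player. Draw $t$ independent pairs $(v_i,B_i)$ from it, and draw each $u_i$ uniformly from $B_i$. Put

$$p_i=\mathbb E\,[A(u_1,\dots,u_i,v_{i+1},\dots,v_t)].$$

The hypotheses give $p_0=1$ and $p_t\le1-\delta$. So $p_{i-1}-p_i\ge\gamma$ for some $i$. The arguments at the other positions are independent of $(v_i,u_i)$. By averaging, they can be fixed so that the resulting probe has expected payoff at least $\gamma$.

By the minimax theorem, some distribution on probes has expected payoff at least $\gamma$ against every $(v,B)$. Let $q(u)$ be the probability that a probe from this distribution equals $1$ on $u$. Let $q_0=\min_{v\in V}q(v)$. Then every $B\in\mathcal B$ contains some $u$ with $q(u)\le q_0-\gamma$.

Draw $m$ probes independently from the distribution. For a fixed $u$, Hoeffding's inequality shows that their average on $u$ differs from $q(u)$ by more than $\gamma/4$ with probability at most

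$$2e^{-m\gamma^2/8}\le\frac1{2|U|}.$$

Hence some list of $m$ probes has error at most $\gamma/4$ on every $u\in U$. Take this list and $\theta=\lceil m(q_0-\gamma/2)\rceil$. Every element of $V$ reaches the threshold, and no $u$ with $q(u)\le q_0-\gamma$ does. ∎

*Proof of Lemma 3.* We write $H$ for entropy and $\mathrm{KL}$ for relative entropy. We use their chain rules and Pinsker's inequality, by which the total variation distance is at most $\sqrt{\mathrm{KL}/2}$ (Cover and Thomas 2006).

Let $\mu$ be the distribution of the $j$-th entry of a uniform member of $F\cap E'$. Let $\nu$ be the distribution of the $j$-th entry of a uniform member of $E'$. Both sets contain $u$, so both distributions are defined.

The relative entropy of the uniform distribution on $F$ with respect to the uniform distribution on $E$ is $\log(|E|/|F|)\le L$. Fix $\pi$ and expand this quantity by the chain rule in the order $\pi$. Its $(r+1)$-th term is $\mathbb E_u[\mathrm{KL}(\mu\|\nu)]$, and all terms are non-negative. Averaging over $r<m$ and $\pi$ gives

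$$\mathbb E\,[\mathrm{KL}(\mu\|\nu)]\le L/m\le1/800. \tag{2}$$

Next fix $T$, with $|T|=r$, and write $u_i=(b_i,x_i)$. The bits $b_1,\dots,b_t$ are uniform and independent. The strings $x_i$ with $i\in T$ have $rn$ bits in total. Writing $u_T$ for the entries of $u$ at positions in $T$, we get

$$\sum_{i\notin T}H(b_i\mid u_T)\ \ge\ H\big((b_i)_{i\notin T}\mid u_T\big)\ \ge\ t-r-rn.$$

Let $\mu'$ be the distribution of the bit under $\mu$, and let $\rho$ be uniform on $\{0,1\}$. Then $\mathrm{KL}(\mu'\|\rho)=1-H(\mu')$. Given $T$, the position $j$ is uniform outside $T$. Therefore

$$\mathbb E\,[\mathrm{KL}(\mu'\|\rho)]\le\frac{mn}{t-m}\le1/800. \tag{3}$$

By (2), (3) and Markov's inequality, both relative entropies are at most $1/200$ with probability at least $1/2$. In that case, both total variation distances are at most $1/20$.

The distribution $\mu$ is supported on $j$-th entries of members of $F$. So at most a fraction $1/20$ of $E'$ is not clean. For each $\beta$, the entries that make a sequence clean and have bit $\beta$ have $\mu$-probability at least $9/20$. Their $\nu$-probability is thus at least $2/5$. ∎

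*Proof of Corollary 1.* Statements 2 and 3 are equivalent by Proposition 1, and 2 implies 1. Assume 1, and let $G^*$ be the generator from part 1 of the Main Theorem. If all programs in $\mathcal C$ are consistent, then $G^*$ satisfies 2.

Otherwise, fix $\Gamma\in\mathcal C$ with distinct valid guesses $Y$ and $Y'$. The program $G^*(\Pi\oplus\Gamma)$ has at most one false candidate. By Lemma 1, $X$ is valid for $\Pi$ exactly when both $(X,Y)$ and $(X,Y')$ are candidates of this program. This proves 3. ∎

*Proof of Corollary 2.* Suppose that the hypothesis of part 1 or part 2 holds, and take $c=1$ in the latter case. The new generator has at most one candidate on inconsistent programs of size at least $2$. So such a size of program is consistent exactly when the generator has two distinct candidates, or has a single candidate and that candidate is valid. If the hypothesis of part 3 holds, we use the portfolio.

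In each case, worldview existence on $\mathcal C$ is decided in polynomial time with advice and a $\Sigma_2^P$ oracle. Hence $\Sigma_3^P\subseteq\Delta_3^P/\mathrm{poly}$. Taking complements gives $\mathrm{co}\Sigma_3^P\subseteq\Sigma_3^P/\mathrm{poly}$, and the hierarchy collapses. ∎

*Proof of Theorem 1.* All programs involved have at most one worldview, so $G$ satisfies (G1) even if it is lossy. Adding constraint (1) to a union makes the empty guess invalid and does not affect the validity of other guesses.

For each sufficiently large $\ell$, put

$$t=\ell^{\lceil2/\varepsilon\rceil},\qquad \delta=\tfrac12(t\ell^2)^{-c}.$$

A union of $t$ query programs of size at most $\ell$, with or without (1), has size $n\le t\ell^2\le t^{1+\varepsilon}$. Hence $t\ge n^{1-\varepsilon}$ and $2\delta\le n^{-c}$.

Let $U$ consist of the pairs $(Q(\Phi),X)$ with $s(Q(\Phi))\le\ell$ and $X$ a guess. Let $V$ consist of the valid pairs. Let $\mathcal B$ consist of the subsets of $U$ of the form

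$$\{(Q(\Phi),\emptyset),\ (Q(\Phi),\{kg\})\}\qquad\text{with $\Phi$ true.}$$

For the first kind of program, let $A$ equal $1$ when the tuple of guesses is a candidate of $G$ on the union. For the second kind, let $A$ equal $1$ when all guesses are empty, or when their tuple is a candidate of $G$ on the union extended with (1). In both cases $A$ equals $1$ on $V^t$.

Suppose that the second hypothesis of Lemma 2 holds for all sufficiently large $\ell$, and take the resulting sets $V^*$. If $\Phi$ is false, then $(Q(\Phi),\{kg\})\in V\subseteq V^*$. If $\Phi$ is true, then $(Q(\Phi),\emptyset)\in V^*$. Since $V^*$ contains no member of $\mathcal B$ as a subset, we then have $(Q(\Phi),\{kg\})\notin V^*$.

The number of probes is polynomial in $\ell$, so membership in $V^*$ is a $\Sigma_2^P/\mathrm{poly}$ predicate. Thus the set of false formulas $\Phi$ is in $\Sigma_2^P/\mathrm{poly}$. This set is $\mathrm{co}\Sigma_2^P$-complete, which contradicts the assumption.

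Hence, for infinitely many $\ell$, there are true formulas $\Phi_1,\dots,\Phi_t$ such that $A$ equals $1$ on more than $(1-\delta)2^t$ guesses of the union of the programs $Q(\Phi_i)$. The only valid guess of this union is empty, and adding (1) makes it inconsistent. For both kinds of program, every non-empty guess on which $A$ equals $1$ is therefore a false candidate. For large $\ell$, their number exceeds

$$(1-\delta)2^t-1\ \ge\ (1-2\delta)2^t\ \ge\ (1-n^{-c})2^t.$$

In the non-disjunctive setting, the same argument puts unsatisfiability in NP/poly. ∎

*Proof of Proposition 2.* We give one class for each change. In the first three cases, the modified conclusion makes $\{kg\}$ a candidate for the program built from $\Phi$ exactly when $\Phi$ is false. By Proposition 1, this implies $\mathrm{co}\Sigma_2^P\subseteq\Sigma_2^P/\mathrm{poly}$. It remains to check the hypotheses.

1. Take the class of query programs. They are consistent, and $T_0$ has one false candidate on each.

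2. Take the disjoint unions of the programs $Q(\Phi)\cup\{\bot\leftarrow\neg\mathbf Kg\}$. On each of them, $T_0$ has exactly one candidate.

3. Take the disjoint unions of query programs. Split an input of size $n$ into connected components, where atoms are connected if they occur in a common rule. Each component is consistent and has at most one subjective atom. Components with at most $\log n$ atoms can be solved by exhaustive search in time polynomial in $n$. Add constraints to $T_0$ that fix their guesses. At most $n/\log n$ subjective atoms remain, so there are at most $2^{n/\log n}$ candidates.

For the last statement, let $S\in\mathrm{co}\Sigma_2^P\setminus\Sigma_2^P$ be unary. Take a polynomial-time reduction $1^\ell\mapsto\Phi_\ell$ such that $\Phi_\ell$ is false exactly when $1^\ell\in S$. Add unused variables so that $s(Q(\Phi_\ell))\ge\ell$. Let $\mathcal C$ consist of the disjoint unions of the programs $Q(\Phi_\ell)$ with $\ell\ge1$.

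A member of $\mathcal C$ of size $n$ involves at most $\sqrt{2n}$ distinct values of $\ell$. Extend $T_0$ with constraints that equate the guesses of any two components that coincide after an order-preserving renumbering of atoms. Each component has a unique valid guess, so the result is a generator. It uses no advice and has at most $2^{\sqrt{2n}}=O(2^{n^{2/3}})$ candidates.

All programs in $\mathcal C$ are consistent. A generator without advice that satisfies the conclusion of part 1 would therefore have no false candidates, and would put $S$ in $\Sigma_2^P$. ∎
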